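# Constant Experts Suffice for Universal Approximation by Mixtures of Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Kratsios, Furuya, Lara, Lassas and de Hoop proved that a uniformly continuous operator with bounded output Sobolev norm can be approximated on a Sobolev ball by a mixture of neural operators (MoNO) with a prescribed routing tree height and $\mathcal O(N_\varepsilon^4)$ parameters per expert. We give a short, elementary proof of their theorem. The router comes from rounding finitely many Legendre coefficients, and each expert returns one stored polynomial. The proof needs neither approximation rates for neural networks nor the sharp metric entropy of Sobolev balls. With the same routing depth and leaf count, it lowers the active parameter count to $\mathcal O(\varepsilon^{-2d_2/s_2})$, whatever the modulus of continuity.

## 1 Introduction

Neural operators approximate maps between function spaces, and the known worst-case bounds on their size are very large. A MoNO spreads this size over many experts, one at each leaf of a tree, and evaluates only the expert whose center is nearest to the input. The main theorem of Kratsios, Furuya, Lara, Lassas and de Hoop [7, Theorem 3.1] bounds the size of that expert, the height of the tree and the number of leaves.

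Their proof, the only one we know, has three parts. First, they prove a quantitative approximation theorem for a single neural operator, by reducing to finite dimensions and applying the depth estimates for narrow networks in [8]. Second, they build a tree from the sharp entropy estimate of Birman and Solomyak [1], solving a minimization problem at each level. Third, they make the cells so small that a factor exponential in the rank disappears from the depth estimate.

On cells this small, the target is already constant to within the required accuracy, so an expert need not read its input. This remains true on much larger cells, and an elementary count of those fits within the prescribed number of leaves.

**Related constructions.** The individual ingredients are known. From [7] we keep the plan of covering the input set, replacing the centers by ReLU networks and padding the leaves. We also keep their use of a constant basis function in the output layer. In finite dimensions, experts of bounded size appear in [9], and constant experts are studied in [3, 5]. Piecewise constant approximation controlled by a modulus of continuity is classical; see [4] for metric spaces. Counting by truncating and rounding an expansion goes back to the early theory of metric entropy [6, 12]. A single-scale count with the same logarithmic loss as ours is recorded in [11, Proposition 2.2 and Remark 2.3].

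**Contributions.**

1. We prove [7, Theorem 3.1] from two textbook facts: the error bound for polynomial projection and the qualitative density of ReLU networks. The original proof also uses a version of each.
2. The proof gives a stronger statement. Experts have depth two and one channel, their size does not depend on the modulus of continuity, and the hypotheses $s_i>d_i$ weaken to $s_i>0$.

**Organization.** Section 2 recalls the model, and Section 3 states the results. Section 4 compares the two arguments. Appendix A contains the whole proof. Appendix B, which that proof does not need, recovers the additional router properties listed in [7].

## 2 Problem Setup and Architectures

We use the model of [7, Section 2] with scalar inputs and outputs, as in its main theorem. Write $D_i=[0,1]^{d_i}$ for $i=1,2$. Unmarked norms and inner products are those of $L^2$.

### 2.1 Sobolev Approximation Sets

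Fix $s_1,s_2,R>0$ and let
$$
K=\{u\in H^{s_1}(D_1):\|u\|_{H^{s_1}}\le R\}.
$$
In particular, $\|u\|\le R$ on $K$.

Let $(\varphi_j)_{j\ge1}$ and $(\psi_j)_{j\ge1}$ be the orthonormal tensor-product Legendre bases on $D_1$ and $D_2$, ordered by largest coordinate degree. Thus $\psi_1\equiv1$. On either cube, $P_M$ is the orthogonal projection onto the first $M$ basis functions. There is a constant $A\ge1$, depending only on the $s_i$ and $d_i$, such that
$$
\|f-P_Mf\|\le A\,M^{-s_i/d_i}\|f\|_{H^{s_i}}
\qquad\text{for all } f\in H^{s_i}(D_i),\ M\ge1. \tag{1}
$$
This is the Jackson-type estimate of [2], written in terms of dimension: the range of $P_M$ contains all polynomials of degree less than $\lfloor M^{1/d_i}\rfloor$ in each variable.

### 2.2 Neural Network and Neural Operator Models

A *ReLU MLP* of depth $J$ applies $J$ affine maps, each followed by a coordinatewise ReLU, and then adds a constant. Finite sums $g(x)=\sum_j c_j\operatorname{ReLU}(a_j\cdot x+b_j)$ are dense in $C(D_1)$ by [10]. Since $g=\operatorname{ReLU}(g+c)-c$ on $D_1$ for large $c$,
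$$
\text{ReLU MLPs of depth two are dense in } L^2(D_1). \tag{2}
$$

**Definition 2.1 (Neural operator).** A neural operator of depth $L$ and rank $n$ is a map $u\mapsto \mathcal K^{(L+1)}u_{L+1}+b^{(L+1)}$, where
$$
u_1=\mathcal K^{(0)}u+b^{(0)},\qquad
u_{k+1}(x)=\tanh\bigl(W^{(k)}u_k(x)+b^{(k)}\bigr)\quad(1\le k\le L),
$$
$$
\mathcal K^{(0)}u=\sum_{i,j=1}^n C^{(0)}_{ij}(u,\varphi_i)\psi_j,\qquad
\mathcal K^{(L+1)}u'=\sum_{i,j=1}^n C^{(L+1)}_{ij}(u',\psi_i)\psi_j .
$$
The number of components of $u_k$ is its *channel width*, and $u_{L+1}$ is scalar. The $W^{(k)}$ and $C^{(\cdot)}_{ij}$ are matrices of compatible sizes. The hidden biases are vectors, while $b^{(0)}$ and $b^{(L+1)}$ are MLPs on $D_2$. Our parameter counts include the entries that equal zero.

### 2.3 Mixture of Neural Operators

**Definition 2.2 (MoNO).** A MoNO consists of a rooted $v$-ary tree, a ReLU MLP on $D_1$ at each node, and a neural operator $G_\ell$ at each leaf $\ell$. The MLP at a leaf is its *center*. The *realization* is $G(u)=G_{\ell(u)}(u)$, where $\ell(u)$ is a leaf whose center is nearest to $u$ in $L^2$, with ties broken by any fixed rule.

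The *routing depth* is the height of the tree. The *expert-active complexity* $\operatorname{Activ\text{-}Cpl}$ is the largest number of parameters in one expert. As in [7], this count excludes the router, and no size bound is asserted for the MLPs at the nodes.

## 3 Main Results

Let $G^+:H^{s_1}(D_1)\to H^{s_2}(D_2)$ satisfy
$$
\|G^+(u)-G^+(u')\|\le\omega(\|u-u'\|),\qquad
R_{G,K}:=\sup_{u\in K}\|G^+(u)\|_{H^{s_2}}<\infty, \tag{3}
$$
where $\omega$ is nondecreasing and $\omega(0+)=0$. Set $\omega^{-1}(y)=\sup\{t:\omega(t)\le y\}$ for $y>0$. We use only that $\omega^{-1}(y)>0$ and that $\omega(t)\le y$ for $t<\omega^{-1}(y)$.

**Construction parameters.** Fix $\varepsilon>0$ and an integer $v\ge2$. Let $C_R$ be any positive number, for instance the constant of that name in [7]. With $B=B(s_1,d_1)$ from Lemma 3.3 below, put
$$
n_\varepsilon=\max\Bigl\{1,\bigl\lceil(2AR_{G,K}/\varepsilon)^{d_2/s_2}\bigr\rceil\Bigr\},
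\quad\text{and take any integer}\quad
N_\varepsilon\ge\max\Bigl\{n_\varepsilon,\frac{BR}{2\sqrt{C_R}}\Bigr\}. \tag{4}
$$
The least such $N_\varepsilon$ is $\mathcal O(\varepsilon^{-d_2/s_2})$ as $\varepsilon\downarrow0$. It therefore meets the requirement $N_\varepsilon\in\mathcal O\bigl([\omega^{-1}(\varepsilon)]^{-d_1/s_1}\vee\varepsilon^{-d_2/s_2}\bigr)$ of [7]. The remaining parameters are exactly those of [7]:
$$
\rho_\varepsilon=\omega^{-1}\!\Bigl(\frac{\varepsilon}{(2+N_\varepsilon/2)N_\varepsilon}\Bigr),\qquad
\delta_\varepsilon=\frac{\rho_\varepsilon^2}{4C_R},\qquad
h_\varepsilon=\Bigl\lceil\log_v\bigl(2^{\lceil\delta_\varepsilon^{-d_1/s_1}\rceil}-1\bigr)\Bigr\rceil. \tag{5}
$$
The formula for $h_\varepsilon$ presupposes $\rho_\varepsilon<\infty$. If $\rho_\varepsilon=\infty$, then $G^+$ varies by less than $\varepsilon/2$, and Step 3 of the proof applies with a single leaf.

**Theorem 3.1 (Universal approximation for MoNOs).** *For every $G^+$ satisfying (3), there is a MoNO with routing depth $h_\varepsilon$ and $v^{h_\varepsilon}$ leaves whose realization $G:H^{s_1}(D_1)\to H^{s_2}(D_2)$ satisfies*
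$$
\sup_{u\in K}\|G^+(u)-G(u)\|\le\varepsilon .
$$
*Each expert has depth two, channel width one and rank $n_\varepsilon$, and*
$$
\operatorname{Activ\text{-}Cpl}\le 2n_\varepsilon^2+2d_2+8\in\mathcal O(N_\varepsilon^2)\subseteq\mathcal O(N_\varepsilon^4).
$$

The proof is in Appendix A.2.

**Corollary 3.2 (Expert size for an arbitrary modulus).** *If $s_2\ge d_2$, the experts have depth, width and rank $\mathcal O(\varepsilon^{-1})$.*

*Proof.* Depth and width are bounded, and $n_\varepsilon\in\mathcal O(\varepsilon^{-d_2/s_2})$. ∎

This gives the expert bounds of [7, Table 1 and Corollary 3.2], without the Lipschitz assumption of that corollary. The theorem rests on one counting lemma.

**Lemma 3.3 (Centers by rounding).** *There is $B=B(s_1,d_1)>0$ with the following property. For every $r>0$ there are depth-two ReLU MLPs $g_1,\dots,g_m$ such that*
$$
\min_{i\le m}\|u-g_i\|<r/2\quad\text{for all }u\in K,
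\qquad
\log_2m<(BR/r)^{2d_1/s_1}.
$$

The proof is in Appendix A.1.

## 4 Proof Strategy and Discussion

We apply Lemma 3.3 with $r=N_\varepsilon\rho_\varepsilon$. The exponent in the lemma is twice the optimal one. This is harmless, because $\rho_\varepsilon$ is squared in (5). On each resulting cell the target varies by less than $\varepsilon/2$, so the expert can return a projection of any one value that the target takes there.

| | Proof in [7] | This proof |
|---|---|---|
| Sobolev projection bound, ReLU density | used | used |
| Finite-dimensional surrogate of $G^+$ | used | not used |
| Network approximation rates [8] | used | not used |
| Sharp entropy estimate [1] | used | not used |
| Minimization at each tree level | used | not used |
| Expert depth, channel width | $\mathcal O(N_\varepsilon)$, $\mathcal O(N_\varepsilon)$ | $2$, $1$ |
| Active parameters | $\mathcal O(N_\varepsilon^4)$ | $\mathcal O(n_\varepsilon^2)$ |
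| Routing depth, leaves | $h_\varepsilon$, $v^{h_\varepsilon}$ | $h_\varepsilon$, $v^{h_\varepsilon}$ |

*Table 1: Ingredients and conclusions of the two proofs.*

**Scope of the result.** The single-operator bound [7, Proposition 3.3], which serves there as a baseline for comparison, is a separate result. We neither use nor reprove it. Our MoNO is a lookup table, with all dependence on the input carried by the router. A small expert-active count therefore does not by itself make a query cheap.

## Appendix A. Detailed Proofs

Write $\alpha=d_1/s_1$.

### A.1 Proof of Lemma 3.3

Put
$$
t=6AR/r,\qquad M=\lceil t^\alpha\rceil,\qquad Q=\lceil t\sqrt M\,\rceil .
$$
Cut $[-R,R]$ into $Q$ equal intervals. Consider the $m=Q^M$ polynomials $\sum_{j\le M}c_j\varphi_j$ in which each $c_j$ is the midpoint of one of these intervals. By (2), choose for each polynomial a depth-two ReLU MLP at distance less than $r/6$ from it.

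Let $u\in K$. By (1), $\|u-P_Mu\|\le AR/t=r/6$. The coefficients of $P_Mu$ lie in $[-R,R]$. Rounding them to midpoints moves $P_Mu$ by at most $R\sqrt M/Q\le R/t\le r/6$. Hence one of the chosen MLPs is at distance less than $r/2$ from $u$.

If $t\le1$, then $m=1$. If $t>1$, then $M\le2t^\alpha$ and $Q\le3t^{1+\alpha/2}$, so
$$
\log_2m\le2t^\alpha\log_2\bigl(3t^{1+\alpha/2}\bigr).
$$
In both cases $\log_2m<c\,t^{2\alpha}$ for a constant $c=c(\alpha)>0$. Take $B=6Ac^{1/(2\alpha)}$. ∎

### A.2 Proof of Theorem 3.1

We drop the subscript $\varepsilon$.

***Step 1: The tree.*** Apply Lemma 3.3 with $r=N\rho$. By (4) and (5),
$$
\log_2m<\Bigl(\frac{BR}{N\rho}\Bigr)^{2\alpha}\le\Bigl(\frac{4C_R}{\rho^2}\Bigr)^{\alpha}=\delta^{-\alpha}.
$$
Since $m$ is an integer, $m\le2^{\lceil\delta^{-\alpha}\rceil}-1\le v^h$. Take the complete $v$-ary tree of height $h$. Place $g_1,\dots,g_m$ at $m$ of its leaves, and place $g_1$ at every other node.

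***Step 2: The target is almost constant on each cell.*** Suppose that $u,u'\in K$ are routed to the same leaf. Each is at distance less than $r/2$ from its center, so $\|u-u'\|<N\rho$. Cut the segment from $u$ to $u'$ into $N$ equal pieces. Each piece is shorter than $\rho$, so (3) and (5) give
$$
\|G^+(u)-G^+(u')\|\le N\cdot\frac{\varepsilon}{(2+N/2)N}<\frac\varepsilon2. \tag{6}
$$

***Step 3: The experts.*** For each leaf $\ell$, pick a point $z_\ell\in K$ routed to $\ell$, or put $z_\ell=0$ if there is none. Let $G_\ell$ be the constant map with value $P_nG^+(z_\ell)$. This value is a polynomial, so it lies in $H^{s_2}(D_2)$. If $u\in K$ is routed to $\ell$, then (6), (1) and (4) give
$$
\begin{aligned}
\|G^+(u)-G_\ell(u)\|
&\le\|G^+(u)-G^+(z_\ell)\|+\|G^+(z_\ell)-P_nG^+(z_\ell)\|\\
&\le\frac\varepsilon2+AR_{G,K}\,n^{-s_2/d_2}\le\varepsilon .
\end{aligned}
$$

It remains to write $G_\ell$ in the form of Definition 2.1. Take $L=2$, rank $n$, all channel widths equal to one, and bias networks of depth one. Set every parameter to zero except
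$$
b^{(2)}=1,\qquad C^{(3)}_{1j}=\frac{(G^+(z_\ell),\psi_j)}{\tanh1}\quad(1\le j\le n).
$$
For every input, $u_3=(\tanh1)\psi_1$. The output is therefore $\sum_{j\le n}(G^+(z_\ell),\psi_j)\psi_j=P_nG^+(z_\ell)$.

The two nonlocal maps have $n^2$ parameters each, the two hidden layers have two each, and the two bias networks have $d_2+2$ each. The total is $2n^2+2d_2+8$. ∎

## Appendix B. Routing Tree Lemma

The statement of [7, Theorem 3.1] closes by pointing to a description of its router, [7, Lemma C.1], which lists a finer covering radius and a hierarchical $k$-means relation. Appendix A shows that the theorem's bounds need neither. For completeness, we show that both can be had together with constant experts. The count below is the classical dyadic volume argument; compare [12].

**Lemma B.1.** *There is $C_R>0$ with the following property. Let $\delta>0$, $v\ge2$ and $h=\lceil\log_v(2^{\lceil\delta^{-\alpha}\rceil}-1)\rceil$. In the complete $v$-ary tree of height $h$, one can assign to node $k$ of level $j$ a point $f_{j:k}\in K$ and a ReLU MLP $\hat f_{j:k}$ within $C_R\delta$ of it, so that*
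$$
\max_{u\in K}\min_k\|u-\hat f_{h:k}\|<C_R\delta \tag{7}
$$
*and, for $0\le j<h$,*
$$
\sum_{k,l}\|\hat f_{j:k}-\hat f_{j+1:l}\|
\le2C_R\delta\,v^{2j+1}+\min_{y_1,\dots,y_{v^j}\in K}\sum_{k,l}\|y_k-f_{j+1:l}\|. \tag{8}
$$
*Both sums run over all $k\le v^j$ and $l\le v^{j+1}$.*

*Proof.* Call a set $r$-separated if its pairwise distances exceed $r$. Let $\mu(r)$ be the largest size of an $r$-separated subset of $K$. This is finite because $K$ is compact in $L^2$, and $\mu(r)=1$ for $r\ge2R$.

For $r<2R$, put $M=\lceil(4AR/r)^\alpha\rceil\le2(4AR/r)^\alpha$. Cover $K$ by $\mu(2r)$ closed balls of radius $2r$. By (1), $P_M$ moves each point of $K$ by at most $r/4$. It therefore maps an $r$-separated subset of $K$ lying in one of these balls injectively to an $r/2$-separated subset of an $M$-dimensional ball of radius $2r$. Comparing volumes gives $\mu(r)\le9^M\mu(2r)$. Iterating and summing a geometric series yields
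$$
\log_2\mu(r)<(B'R/r)^\alpha\quad\text{for all }r>0,
$$
with $B'$ depending only on $A$ and $\alpha$.

Take $C_R=2B'R$ and $r=C_R\delta/2$, so that $\mu(r)\le v^h$. Assign a maximal $r$-separated subset of $K$ to the leaves, with repetitions. Assign to every internal node the same minimizer $y\in K$ of $\sum_l\|y-f_{h:l}\|$. By (2), replace each distinct point by one MLP within $r/2$ of it.

The left side of (7) is then at most $3r/2<C_R\delta$. For $j<h-1$, the left side of (8) is zero. For $j=h-1$, the minimum in (8) is attained with every $y_k=y$, and passing to MLPs adds at most $r$ to each of the $v^{2j+1}$ terms. ∎

Any tree satisfying (7) with $\delta=\delta_\varepsilon$, including the one built in [7], can replace the tree of Step 1 provided $N_\varepsilon\ge\sqrt R$. Indeed, two points $u,u'\in K$ routed to the same leaf satisfy both $\|u-u'\|<\rho_\varepsilon^2/2$ and $\|u-u'\|\le2R$. Multiplying these bounds gives $\|u-u'\|<\sqrt R\,\rho_\varepsilon\le N_\varepsilon\rho_\varepsilon$, which is all that Steps 2 and 3 require.
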